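# Optimal Consensus with Directed Graphs: An Exact Connectivity Threshold and an Extension to Star-Shaped Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N\ge3$ agents that combine consensus over a time-varying directed graph, with weights at most $a^*$, and projection onto private solution sets. Suppose that each window $[t,t+T(t)]$ is jointly strongly connected by links that deliver weight at least $\alpha(t)$ within a fixed time, where $T$ is nondecreasing and $\alpha$ is nonincreasing. We prove that convergence to one point of the intersection is guaranteed on all such networks if and only if**
$$\int_0^\infty \frac{\alpha(t)^{N-1}}{T(t)}\exp\Big(-\tbinom{N-1}{2}a^*T(t)\Big)\,dt=\infty .$$
**The result holds for closed convex sets with a common point. It also holds for closed sets that are locally star-shaped and star-shaped about a common point. For constant $T$ and $\alpha$, the common center alone gives consensus and convergence to the intersection. A closed set that is not star-shaped about one of its points can be defeated by a half-space containing that point.**

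***Index Terms*— Multi-agent systems, optimal consensus, directed graph, connectivity threshold, star-shaped sets**

## I. Introduction

When the cost functions of a group of agents have a common minimizer, minimizing their sum amounts to finding a point in the intersection of the individual solution sets. Shi, Johansson and Hong [1] solved this problem with a continuous-time law that adds a projection term to a consensus term. They proved optimal consensus for convex sets when the graph is uniformly jointly strongly connected (UJSC).

Later work has relaxed the connectivity requirement mainly through reciprocity. The journal version [2] allows unbounded connection windows when the graphs are bidirectional. Proskurnikov and Cao [3] removed the dwell time, assuming either uniform strong connectivity in an integral sense or cut balance. Gradient terms are treated in [4], and discrete-time counterparts in [5], [6], [7]. For directed graphs without a balance or reciprocity condition, the convergence theorems for this flow in [1], [2], [3] need windows of bounded length, and all of them need convex sets.

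Some restriction on the windows is unavoidable, since even plain consensus can fail on directed graphs that are only connected over $[t,\infty)$ [8]. For linear consensus, sufficient conditions with growing windows or fading links appear in [9], [10], [11]. To our knowledge, the amount of growth or fading that optimal consensus tolerates has not been determined.

This paper determines it by an integral test that is both sufficient and necessary in the worst case. In the model of [1], windows of length $c\ln t$ guarantee optimal consensus exactly when
$$c\le \frac{2}{(N-1)(N-2)a^*}.$$
The same test governs a class of nonconvex sets, which includes finite unions of closed convex pieces through a common point. We also show that, for bounded windows, convexity can be replaced by star-shapedness about a common point.

Several ideas come from earlier work. Weighting a Lyapunov function by an absolute probability vector follows [12], [13]. Localizing at a cluster point goes back to the study of unrestricted products of projections and paracontractions [14], [15]. Centralized iterations with unions of convex sets or of nonexpansive maps are studied in [16], [17]. Our counterexample follows the spirit of [8].

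Section II formulates the problem. Section III states the main results and two basic lemmas. Section IV analyzes convergence. Section V shows sharpness and completes the proofs, and Section VI concludes.

## II. Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, have dynamics $\dot x_i=u_i$ with $x_i\in R^m$. Agent $i$ knows the set $\mathcal S_i$ of minimizers of its cost $f_i$. If $\mathcal S_0=\bigcap_i\mathcal S_i$ is nonempty, it is the set of minimizers of $\sum_if_i$.

A set $K$ is *star-shaped about* $z\in K$ if the segment $[z,y]$ lies in $K$ for every $y\in K$. It is *locally star-shaped* if for each $p\in K$ there is $\rho>0$ such that $[p,y]\subset K$ for all $y\in K$ with $|y-p|\le\rho$.

**Assumption 1.** The sets $\mathcal S_i$ are closed and star-shaped about a common point $z$.

**Assumption 2.** Each $\mathcal S_i$ is locally star-shaped.

*Remark 2.1:* Closed convex sets with a common point satisfy both assumptions. So do finite unions of closed convex sets that all contain $z$. An example is $f_i=\min_{1\le k\le k_i}f_{ik}$, where the $f_{ik}\ge0$ are convex and vanish at $z$. The agents need not know $z$, and $\mathcal S_0$ may be unbounded.

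### A. Communication Network Model

Let $a_{ij}(t)$ be the weight of the arc $(j,i)$ from $j$ to $i$. It is zero when the arc is absent, and $a_{ii}=0$.

**Assumption 3.** The functions $a_{ij}:[0,\infty)\to[0,a^*]$ are measurable.

Fix a time scale $\tau>0$. For $0<\alpha\le a^*\tau$, let $\mathcal G_\alpha([t_1,t_2])$ be the digraph of all arcs $(j,i)$ such that
$$\int_\theta^{\theta+\tau}a_{ij}(s)\,ds\ge\alpha\quad\text{for some }\theta\in[t_1,t_2]. \tag{1}$$

*Definition 2.1:* Let $T:[0,\infty)\to[N\tau,\infty)$ be nondecreasing and $\alpha:[0,\infty)\to(0,a^*\tau]$ be nonincreasing. The network is *$(T,\alpha)$-connected* if $\mathcal G_{\alpha(t)}([t,t+T(t)])$ is strongly connected for every $t\ge0$.

With $\tau$ chosen suitably, constant $T$ and $\alpha$ cover UJSC networks with a dwell time [1] and the integral condition of [3]. State-dependent weights $a_{ij}(x,t)$ are covered by evaluating them along the solution under study.

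### B. Distributed Control Law

Write $|x|_K$ for the distance from $x$ to a closed set $K$, and $\mathcal P_K(x)$ for the set of nearest points. The closed loop is
$$\dot x_i=\sum_{j}a_{ij}(t)(x_j-x_i)+v_i,\qquad v_i\in\operatorname{co}\mathcal P_{\mathcal S_i}(x_i)-x_i . \tag{2}$$
For convex sets the nearest point is unique, and (2) is the system of [1]. In general, the right-hand side is upper semicontinuous in $x$, with compact convex values and linear growth. Hence locally absolutely continuous solutions exist on $[0,\infty)$ [18]. Differential relations below hold almost everywhere.

*Definition 2.2:* System (2) achieves *optimal consensus* if every solution satisfies $|x_i(t)|_{\mathcal S_0}\to0$ and $x_i(t)-x_j(t)\to0$ for all $i,j$. It achieves *strong optimal consensus* if for every solution there is $p\in\mathcal S_0$ with $x_i(t)\to p$ for all $i$.

## III. Main Result

Define
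$$\Lambda=\tfrac12(N-1)(N-2)a^*,\qquad \omega(t)=\alpha(t)^{N-1}e^{-\Lambda T(t)} .$$

**Theorem 3.1:** Let $N\ge3$, and let $T,\alpha$ be as in Definition 2.1.

(i) Suppose that Assumptions 1–3 hold and that
$$\int_0^\infty\frac{\omega(t)}{T(t)}\,dt=\infty . \tag{3}$$
Then System (2) achieves strong optimal consensus on every $(T,\alpha)$-connected network.

(ii) Suppose that the integral is finite. Then there is a $(T,\alpha)$-connected network satisfying Assumption 3 on which optimal consensus fails for the convex sets $\mathcal S_1=\{0\}$, $\mathcal S_2=\dots=\mathcal S_N=R^m$.

Condition (3) is thus exact for the class of networks described by $T$ and $\alpha$. An individual network may converge for other reasons. In the model of [1] the theorem reads as follows.

**Corollary 3.1:** Let $N\ge3$ and let $T\ge N\tau_D$ be nondecreasing. Consider the switching digraphs with dwell time $\tau_D$ and arc weights in $[a_*,a^*]$, $a_*>0$, whose joint graph over $[t,t+T(t))$ is strongly connected for every $t\ge0$. Strong optimal consensus holds for all these networks, and all sets satisfying Assumptions 1 and 2, if and only if
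$$\int_0^\infty \frac{e^{-\Lambda T(t)}}{T(t)}\,dt=\infty.$$
The equivalence remains true if only convex sets are admitted.

*Remark 3.1:* If $T(t)=c\ln t$ and $\alpha(t)=t^{-\beta}$ for large $t$, with $c>0$ and $\beta\ge0$, then (3) is equivalent to $\Lambda c+(N-1)\beta\le1$. For constant $\alpha$, the window $\Lambda^{-1}\ln t$ is admissible, but $\Lambda^{-1}(\ln t+\varepsilon\ln\ln t)$ is not, for any $\varepsilon>0$.

The second result concerns the geometry of the sets.

**Theorem 3.2:** Let $N\ge2$.

(i) Under Assumptions 1 and 3, System (2) achieves optimal consensus if the network is $(T,\alpha)$-connected with constant $T$ and $\alpha$.

(ii) Let $\mathcal S_1$ be closed and not star-shaped about a point $z\in\mathcal S_1$, and let $a>0$. Then there is a closed half-space $\mathcal S_2\ni z$ such that, with $\mathcal S_i=R^m$ for $i\ge3$, optimal consensus fails on the fixed complete graph with weights $a$.

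We prepare the proofs with two lemmas.

**Lemma 3.1:** Let $K$ be closed and $p\in K$. Suppose that $[p,y]\subset K$ for every $y\in\mathcal P_K(x)$. Then each $v\in\operatorname{co}\mathcal P_K(x)-x$ satisfies $|v|\le|x|_K$ and
$$\langle v,x-p\rangle\le-|x|_K^2 . \tag{4}$$

*Proof:* A point $y\in\mathcal P_K(x)$ is also nearest to $x$ within $[p,y]$, so $\langle x-y,p-y\rangle\le0$. This gives (4) for $v=y-x$. Both inequalities pass to convex combinations. □

Under Assumption 1, (4) holds for $p=z$, every $K=\mathcal S_i$ and every $x$. At an index maximizing $|x_i-z|$, both terms of (2) have nonpositive inner product with $x_i-z$. Hence $\max_i|x_i-z|$ is nonincreasing, and every solution is bounded and Lipschitz.

Under Assumption 2, (4) holds for each $p\in\mathcal S_i$ and all $x$ close to $p$, because nearest points satisfy $|y-p|\le2|x-p|$. The same maximum argument then gives the following.

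*Trapping property.* If $p\in\mathcal S_0$, every sufficiently small closed ball about $p$ that contains all agents at one time contains them at all later times.

Next, let $\Phi(u,t)$, $t\le u$, be the transition matrix of $\dot y_i=\sum_ja_{ij}(y_j-y_i)$. It is row-stochastic. For a probability row vector $\nu(u)$, we call $\nu(t)=\nu(u)\Phi(u,t)$ a *backward distribution*. It satisfies
$$-\dot\nu_j=\sum_i\nu_ia_{ij}-\nu_j\sum_ka_{jk}. \tag{5}$$
For $W\subset\mathcal V$ write $\nu_W=\sum_{j\in W}\nu_j$. Summing (5) gives
$$-\dot\nu_W=\sum_{i\notin W,\,j\in W}\nu_ia_{ij}-\sum_{j\in W,\,k\notin W}\nu_ja_{jk}\ \ge\sum_{i\notin W,\,j\in W}\nu_ia_{ij}-(N-|W|)a^*\nu_W . \tag{6}$$

Backward distributions are uniformly Lipschitz. Letting $u\to\infty$ and applying the Arzelà–Ascoli theorem yields a solution $\pi(t)$ of (5) that is a probability vector for all $t\ge0$. We fix one such $\pi$. Since $\pi(t)=\pi(u)\Phi(u,t)$,
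$$\pi_i(t)\ge\pi_j(u)\,\Phi_{ji}(u,t),\qquad t\le u. \tag{7}$$

**Lemma 3.2:** Let Assumptions 1 and 3 hold, and let $x$ solve (2). For every backward distribution $\nu$ and every $C^2$ function $\psi$,
$$\frac d{dt}\sum_i\nu_i\psi(x_i)=-\sum_{i,j}\nu_ia_{ij}B_\psi(x_j,x_i)+\sum_i\nu_i\langle\nabla\psi(x_i),v_i\rangle, \tag{8}$$
where $B_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. Moreover, with $d_i(t)=|x_i(t)|_{\mathcal S_i}$, the function
$$D(t)=\sum_{i,j}\pi_ia_{ij}|x_i-x_j|^2+\sum_i\pi_id_i^2$$
is integrable on $[0,\infty)$.

*Proof:* By (5), $\sum_j\dot\nu_j\psi(x_j)=\sum_{i,j}\nu_ia_{ij}(\psi(x_i)-\psi(x_j))$. Adding $\sum_i\nu_i\langle\nabla\psi(x_i),\dot x_i\rangle$ gives (8). For $\nu=\pi$ and $\psi=|\cdot-z|^2$, Lemma 3.1 shows that the right-hand side of (8) is at most $-D$. Integration completes the proof. □

## IV. Convergence Analysis

We first show that it suffices for influence to be spread over all agents at isolated instants, by amounts with a divergent sum.

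**Proposition 4.1:** Let Assumptions 1–3 hold. Suppose that there are non-overlapping intervals $I_n=[s_n,u_n]$ and numbers $\eta_n>0$ with $\sum_n\eta_n=\infty$ and the following property. For each $n$ and $j$ there is $t\in[s_n+\tau,u_n]$ such that
$$\Phi_{ji}(u_n,t)\ge\eta_n\quad\text{for all } i .$$
Then System (2) achieves strong optimal consensus.

*Proof:* Fix a solution.

*Step 1: the candidate limit.* Choose $j_n$ with $\pi_{j_n}(u_n)\ge1/N$, and put $q_n=x_{j_n}(u_n)$. Let $\nu^n(t)$ be row $j_n$ of $\Phi(u_n,t)$. By (7), $\nu^n\le N\pi$ on $I_n$. By hypothesis there is $t_n\in[s_n+\tau,u_n]$ with $\nu_i^n(t_n)\ge\eta_n$ for all $i$.

The sequence $q_n$ is bounded. Hence there is a point $p$ such that
$$\sum_{n:\ |q_n-p|\le\varepsilon}\eta_n=\infty\quad\text{for every }\varepsilon>0, \tag{9}$$
since otherwise a finite cover would give $\sum_n\eta_n<\infty$.

Take any $\delta>0$ so small that:

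- if $p\in\mathcal S_i$, then (4) holds for $K=\mathcal S_i$ whenever $|x-p|\le2\delta$;
- if $p\notin\mathcal S_i$, then $|p|_{\mathcal S_i}\ge3\delta$.

Below, $C$ denotes constants that may depend on $\delta$ and on the solution, but not on $n$ or $t$.

*Step 2: an integrable local drift.* Let $\psi(x)=\phi(|x-p|)$, where $\phi$ is smooth and nondecreasing, equals $0$ on $[0,\delta/2]$ and equals $1$ on $[\delta,\infty)$. Then $|B_\psi(y,x)|\le C|y-x|^2$.

Put $b_i=\langle\nabla\psi(x_i),v_i\rangle$. It vanishes unless $|x_i-p|\le\delta$. If $p\in\mathcal S_i$, then $b_i\le0$ by (4). If $p\notin\mathcal S_i$ and $b_i\ne0$, then $d_i\ge2\delta$, and so $|b_i|\le Cd_i\le C'd_i^2$. Therefore $\sum_i\pi_i\max\{b_i,0\}\le CD$.

Now integrate (8) with $\nu=\pi$. The quantity $\sum_i\pi_i\psi(x_i)$ stays in $[0,1]$, and the first sum on the right is bounded in absolute value by $CD$. So the negative parts of the $\pi_ib_i$ are integrable as well. Consequently,
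$$\varepsilon_n=\int_{I_n}\Big(D+\sum_i\pi_i|b_i|\Big)dt\quad\text{satisfies}\quad\sum_n\varepsilon_n<\infty .$$

*Step 3: all agents gather near $p$.* By (9), there is a subsequence along which $|q_n-p|\le\delta/2$ and $\varepsilon_n/\eta_n\to0$. For these $n$ we have $\sum_i\nu_i^n(u_n)\psi(x_i(u_n))=\psi(q_n)=0$. Integrating (8) for $\nu^n$ over $[t_n,u_n]$ and using $\nu^n\le N\pi$ gives
$$\eta_n\sum_i\psi(x_i(t_n))\le C\varepsilon_n .$$
Thus, for all large $n$ in the subsequence,
$$|x_i(t_n)-p|<\delta\quad\text{for all } i. \tag{10}$$

*Step 4: $p$ is optimal.* Suppose that $p\notin\mathcal S_k$. Then (10) gives $d_k(t_n)\ge2\delta$. Since $d_k$ is Lipschitz, there is $h\in(0,\tau]$, independent of $n$, such that $d_k\ge\delta$ on $[t_n-h,t_n]\subset I_n$. On this interval, (6) with $W=\{k\}$ gives
$$\pi_k(t)\ge e^{-Na^*h}\pi_k(t_n)\ge e^{-Na^*h}\eta_n/N .$$
Hence $\varepsilon_n\ge h\delta^2e^{-Na^*h}\eta_n/N$, which contradicts $\varepsilon_n/\eta_n\to0$.

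So $p\in\mathcal S_0$. By (10) and the trapping property, all agents eventually stay within distance $\delta$ of $p$. The point $p$ does not depend on $\delta$, and $\delta$ is arbitrarily small. Therefore $x_i(t)\to p$ for all $i$. □

We next estimate $\eta_n$ from the graph. Given constants $T\ge N\tau$ and $\alpha\in(0,a^*\tau]$, call $I=[s,u]$ a *$(T,\alpha)$-round* if $u-s\ge NT$ and $\mathcal G_\alpha([t,t+T])$ is strongly connected whenever $[t,t+T+\tau]\subset I$.

**Lemma 4.1:** Let Assumption 3 hold, let $[s,u]$ be a $(T,\alpha)$-round, and let $\nu$ be a backward distribution on it. Put $\gamma=\alpha e^{-Na^*\tau}$, and define
$$\beta_N=1,\qquad\beta_r=\gamma e^{-(N-r)a^*T}\beta_{r+1}\quad(1\le r<N).$$

(a) If $|W|=r\ge1$ and $s\le t\le u-(N-r)(T+\tau)$, then $\nu_W(t)\ge\beta_r$.

(b) There is $t\in[s+\tau,u]$ such that $\nu_i(t)\ge\gamma^{N-1}e^{-\Lambda T}$ for all $i$.

*Proof:* We prove (a) by downward induction on $r$. The case $r=N$ is trivial. Let $r<N$, and take $W$ and $t$ as in (a).

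By strong connectivity, some arc $(j,i)$ with $j\in W$ and $i\notin W$ satisfies (1) for a time $\theta\in[t,t+T]$. On $[\theta,\theta+\tau]$, the induction hypothesis for $W\cup\{i\}$ gives $\nu_i\ge\beta_{r+1}-\nu_W$. Hence, by (6),
$$-\dot\nu_W\ge a_{ij}\beta_{r+1}-Na^*\nu_W$$
on that interval. Integrating backward from $\theta+\tau$ yields
$$\nu_W(\theta)\ge\gamma\beta_{r+1}. \tag{11}$$
On $[t,\theta]$, (6) gives $-\dot\nu_W\ge-(N-r)a^*\nu_W$. Thus $\nu_W(t)\ge\beta_r$.

For (b), note that $\beta_2=\gamma^{N-2}e^{-\Lambda T}$, because $\sum_{r=2}^{N-1}(N-r)=\binom{N-1}2$. Also $\gamma\le a^*\tau e^{-Na^*\tau}<1/2$. Let
$$J=[\,u-(N-1)(T+\tau),\ u-(N-2)(T+\tau)\,].$$
Since $u-s\ge NT$ and $T\ge N\tau$, we have $J\subset[s+\tau,u]$.

By (a), $\nu_i+\nu_j\ge\beta_2$ on $J$ whenever $i\ne j$. The relatively open sets $\{t\in J:\nu_i(t)<\gamma\beta_2\}$ are therefore pairwise disjoint. If (b) failed, they would cover $J$, so one of them, say for the index $j$, would equal $J$. But (11), applied to $W=\{j\}$ with $t$ the left endpoint of $J$, gives a time $\theta\in J$ with $\nu_j(\theta)\ge\gamma\beta_2$. This is a contradiction. □

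The bound in (b) omits the decay factor $e^{-(N-1)a^*T}$ that appears in $\beta_1$. This saving gives the exact exponent, and it is available because Proposition 4.1 needs only one instant per round.

**Theorem 4.1:** Let $N\ge2$ and let Assumptions 1–3 hold. Suppose that there are non-overlapping $(T_n,\alpha_n)$-rounds with
$$\sum_n\alpha_n^{N-1}e^{-\Lambda T_n}=\infty .$$
Then System (2) achieves strong optimal consensus. No connectivity is required between the rounds.

*Proof:* Apply Lemma 4.1(b) to each row of $\Phi(u_n,\cdot)$, and then use Proposition 4.1. □

*Remark 4.1:* Proposition 4.1 also extends the bidirectional and cut-balanced theorems of [2], [3] to sets satisfying Assumptions 1 and 2. Suppose that, for some $K\ge1$ and all $W$ and $t$,
$$\sum_{j\in W,k\notin W}a_{jk}\le K\sum_{i\notin W,j\in W}a_{ij},$$
and that the arcs with $\int_0^\infty a_{ij}=\infty$ form a strongly connected graph. By [19, Theorem 1], the linear system reaches consensus from every initial time. So all rows of $\Phi(u,t)$ have a common limit as $u\to\infty$.

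To bound this limit, take $\nu(u)$ uniform and put $c_r=(K+1)^{r-N}\le r/N$. Suppose that all sets of size $r+1$ have mass at least $c_{r+1}$ up to time $u$, and let $|W|=r$. Whenever $\nu_W\le c_r$, each $i\notin W$ has $\nu_i\ge Kc_r$, and then the equality in (6) gives $-\dot\nu_W\ge0$. Hence $\nu_W\ge c_r$ up to time $u$. By induction, the common limit has all entries at least $c_1$. Proposition 4.1 therefore applies with $\eta_n=c_1/2$ and sufficiently long intervals.

## V. Sharpness and Proofs of the Main Results

The next proposition shows that the exponent $\Lambda$ and the power $N-1$ are both attained.

**Proposition 5.1:** Under the hypothesis of Theorem 3.1(ii), there is a $(T,\alpha)$-connected network satisfying Assumption 3 for which, with $\mathcal S_1=\{0\}$ and $\mathcal S_i=R^m$ for $i\ge2$, some solution has $|x_N(t)|\ge1/2$ for all large $t$.

*Proof:* We may keep all states on one line, so let $m=1$.

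*Step 1: the network.* Put $t_0=0$ and $t_{n+1}=t_n+T(t_n)$. Let $\alpha_0=\alpha(0)$ and $\alpha_n=\alpha(t_{n-1})$ for $n\ge1$. The period $[t_n,t_{n+1})$ has two parts.

- First, the arcs $(N-1,N),(N-2,N-1),\dots,(1,2)$ appear one at a time, in this order. Each lasts for time $\tau$ and has weight $\alpha_n/\tau$.
- Then, for the remaining time $\ell_n=T(t_n)-(N-1)\tau\ge\tau$, every arc $(j,i)$ with $j>i$ is present with weight $a^*$.

The union of these arcs is strongly connected. Each arc appears at a fixed offset from the start of the period. If $t$ lies after its appearance in period $n$ and no later than its appearance in period $n+1$, the waiting time is less than $T(t_n)\le T(t)$. That next appearance delivers weight at least $\alpha(t_n)\ge\alpha(t)$ within time $\tau$. The first appearances occur by time $(N-1)\tau$ and deliver at least $\alpha(0)$. Thus the network is $(T,\alpha)$-connected.

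*Step 2: summability.* We claim that $\sum_n\omega(t_n)<\infty$. If $T(t_{n+1})\le2T(t_n)$, monotonicity gives
$$\omega(t_{n+1})\le2\int_{t_n}^{t_{n+1}}\frac{\omega}{T}\,dt.$$
Along the remaining indices, $T(t_{n+1})$ at least doubles from one index to the next. Since $\Lambda>0$, the corresponding terms are also summable.

*Step 3: one period.* The closed loop is linear, so for any $n_0$ some solution satisfies $x_i(t_{n_0})=1$ for all $i$. From then on all states stay in $[0,1]$.

Let $g_i=x_{i+1}-x_i$. During the second part of a period, direct subtraction gives
$$\dot g_i=-(N-i)a^*g_i\quad(2\le i\le N-1),\qquad \dot g_1=-(N-1)a^*g_1+x_1 .$$
While the arc $(i,i+1)$ is present, $x_{i+1}$ moves toward $x_i$, the state $x_1$ decays toward $0$, and the other states are constant. Hence all gaps $g_i$ remain nonnegative.

Set $h_1(n)=1$ and $h_i(n)=g_i(t_n)$ for $i\ge2$. Because of the order of the arcs, $x_{i+1}$ falls by at most $\alpha_nh_i(n)$ during the first part of period $n$. With $\lambda_i(n)=e^{-(N-i)a^*\ell_n}$, we obtain
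$$h_i(n+1)\le\lambda_i(n)\big(h_i(n)+\alpha_nh_{i-1}(n)\big),\qquad 2\le i\le N-1. \tag{12}$$
The state $x_N$ is constant in the second part. Its total fall after $t_{n_0}$ is therefore at most $\sum_{n\ge n_0}\alpha_nh_{N-1}(n)$.

*Step 4: the total fall.* Define
$$w_{N-1}(n)=\alpha_n,\qquad w_{i-1}(n)=\alpha_n\lambda_i(n)w_i(n).$$
Each $w_i$ is nonincreasing in $n$. For $n\ge1$,
$$w_1(n)=\alpha_n^{N-1}e^{-\Lambda\ell_n}\le e^{\Lambda(N-1)\tau}\,\omega(t_{n-1}),$$
so $w_1$ is summable by Step 2.

For $n_1>n_0$, let $\Sigma_i=\sum_{n=n_0}^{n_1}w_i(n)h_i(n)$. For $i\ge2$ we have $h_i(n_0)=0$ and $\lambda_i(n)\le e^{-a^*\tau}$. Hence (12) gives $\Sigma_i\le e^{-a^*\tau}\Sigma_i+\Sigma_{i-1}$, and
$$\Sigma_{N-1}\le(1-e^{-a^*\tau})^{-(N-2)}\sum_{n\ge n_0}w_1(n).$$
Choose $n_0$ so that the right-hand side is at most $1/2$, and let $n_1\to\infty$. Then $x_N(t)\ge1/2$ for all $t\ge t_{n_0}$. □

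We can now prove the main results.

*Proof of Theorem 3.1:* Part (ii) is Proposition 5.1, since $\mathcal S_0=\{0\}$ there.

For (i), consider the intervals $J_k=\{t:2^k\le T(t)<2^{k+1}\}$, where $k$ ranges over the integers with $2^{k+1}>N\tau$. Starting from the left, cut each $J_k$ into full pieces of length $N2^{k+1}$ and at most one shorter final piece.

For a full piece $P$, let $T_P$ be the supremum of $T$ and $\alpha_P$ the infimum of $\alpha$ over its interior. The closure of $P$ is a $(T_P,\alpha_P)$-round. By monotonicity, the integral of $\omega/T$ over the next piece of $J_k$, if there is one, is at most $2N\alpha_P^{N-1}e^{-\Lambda T_P}$.

The integral over the first piece of $J_k$ is at most $2N(a^*\tau)^{N-1}e^{-\Lambda2^k}$, which is summable in $k$. Thus (3) forces $\sum_P\alpha_P^{N-1}e^{-\Lambda T_P}=\infty$, and Theorem 4.1 applies. □

*Proof of Corollary 3.1:* Take $\tau=\tau_D$. An arc present at a time $s\ge\tau$ satisfies (1) with $\alpha=a_*\tau$ for some $\theta\in[s-\tau,s]$. The network is therefore $(\tilde T,a_*\tau)$-connected with $\tilde T(t)=T(t+\tau)+\tau$. This change of $T$ does not affect divergence of the integral, so Theorem 3.1(i) gives sufficiency.

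For necessity, use Proposition 5.1 with $\alpha\equiv a^*\tau$. That network has dwell time $\tau$, and all its arcs have weight $a^*$. By Step 1 of that proof, each of its arcs is present at some time in $[t,t+T(t))$. □

*Proof of Theorem 3.2:* (i) Every interval $[t,t+NT]$ is a $(T,\alpha)$-round. Lemma 4.1(a) with $r=1$ gives $\pi_i(t)\ge\beta_1$ for all $i$ and $t$. By Lemma 3.2, each $d_i^2$ is integrable. Since $d_i$ is Lipschitz, $d_i(t)\to0$.

Fix $t$, put $u=t+NT$, and let $\nu$ be the first row of $\Phi(u,\cdot)$. Then $\nu\le\pi/\beta_1$ by (7), and $\nu_i(t)\ge\beta_1$ by Lemma 4.1(a). Integrating (8) with $\psi=|\cdot-x_1(u)|^2$ gives
$$\beta_1\sum_i|x_i(t)-x_1(u)|^2\le C\int_t^{t+NT}\Big(D+\sum_id_i\Big)ds ,$$
with $C$ independent of $t$. The right-hand side tends to zero, which proves consensus. Every cluster point of any $x_i(t)$ thus lies in all the closed sets $\mathcal S_k$. Since the solution is bounded, $|x_i(t)|_{\mathcal S_0}\to0$.

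(ii) We first claim that there are $x$ and $y\in\mathcal P_{\mathcal S_1}(x)$ with $\langle x-y,z-y\rangle>0$. Suppose not. Take any $y_0\in\mathcal S_1$ and let $x(\theta)=y_0+\theta(z-y_0)$ for $0\le\theta<1$. For $y\in\mathcal P_{\mathcal S_1}(x(\theta))$, the upper right Dini derivative of $|x(\theta)|^2_{\mathcal S_1}$ is at most
$$2\langle x(\theta)-y,z-y_0\rangle=\frac{2}{1-\theta}\langle x(\theta)-y,z-x(\theta)\rangle\le0 .$$
So $[y_0,z]\subset\mathcal S_1$ for every $y_0\in\mathcal S_1$, contrary to the hypothesis.

Let $\xi=x-y$ for a pair as in the claim. For $0<\varepsilon<1$, set
$$x_1=y+\varepsilon\xi,\qquad x_2=x_1+\frac{2\varepsilon\xi}{aN},\qquad x_i=\frac{x_1+x_2}{2}\quad(i\ge3),$$
and $\mathcal S_2=\{q:\langle q-x_2-\varepsilon\xi,\xi\rangle\ge0\}$. For small $\varepsilon$ this half-space contains $z$, because $\langle z-y,\xi\rangle>0$.

The point $y$ is the unique nearest point of $\mathcal S_1$ to $x_1$. Thus $v_1=-\varepsilon\xi$, $v_2=\varepsilon\xi$, and $v_i=0$ for $i\ge3$. The consensus terms are $\varepsilon\xi$, $-\varepsilon\xi$ and $0$, respectively. This configuration is an equilibrium of (2) with $x_1\ne x_2$. □

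## VI. Conclusions

For three or more agents with bounded weights, the integral test (3) decides exactly whether monotonically growing windows and fading links guarantee optimal consensus on all directed networks of the corresponding class. The test is the same for convex sets and for locally star-shaped sets with a common center, and it yields convergence to a single point. With constant window length and link strength, a common center alone gives optimal consensus. We have not determined whether local star-shapedness can be dropped when the windows grow.
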